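# On the number of parameters in families of intersection cuts that approximate the integer hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** Awate, Cornuéjols, Guenin and Tunçel proved that Type 2 triangles approximate the integer hull of the two-row model within a factor of 1.5, and they recommend this family because it has few parameters. We determine how far such a result can be improved or extended. We consider families generated, under unimodular transformations, by lattice-free sets that depend semialgebraically on real parameters, and we ask for an approximation factor independent of the instance. The least possible number of parameters is two for two rows and six for three rows. For four or more rows no finite number suffices, even if the $n$ rows may first be replaced by any $n$ integer combinations of them.

## 1 Introduction

Relaxing $n$ rows of a simplex tableau leads to the model

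$$x=f+\sum_{j=1}^k r^js_j,\qquad x\in\mathbb Z^n,\qquad s\in\mathbb R^k_+, \tag{1}$$

where $f\in\mathbb Q^n\setminus\mathbb Z^n$ and $\Gamma=r^1,\dots,r^k\in\mathbb Q^n\setminus\{0\}$. A *lattice-free set* is a full-dimensional closed convex set with no integer point in its interior. If $B$ is lattice-free and $f\in\operatorname{int}B$, the gauge $\psi_{f;B}$ of $B-f$ gives the *intersection cut* $\sum_j\psi_{f;B}(r^j)s_j\ge1$ of Balas [3].

For a family $\mathcal L$ of lattice-free sets, $\mathcal L(f;\Gamma)$ is the set of all $s\ge0$ satisfying the cuts of its members. The family $\mathrm R$ of all lattice-free sets gives the integer hull $\mathrm R(f;\Gamma)$ of (1); see [1].

### 1.1 Comparing relaxations

Following [2], we measure the strength of $\mathcal L$ by

$$\rho[\mathcal L,\mathrm R]=\inf\{\alpha>0:\ \alpha\,\mathcal L(f;\Gamma)\subseteq \mathrm R(f;\Gamma)\text{ for all }f,\Gamma\}.$$

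For $n=2$, Basu, Bonami, Cornuéjols and Margot [4] showed that this ratio is infinite for splits and at most 2 for triangles. Awate, Cornuéjols, Guenin and Tunçel [2] proved $\rho[\triangle_2,\mathrm R]\le1.5$ for the family $\triangle_2$ of Type 2 triangles. One of their arguments for implementing $\triangle_2$ is its short description. After a unimodular transformation, a Type 2 triangle is given by two numbers, a Type 3 triangle by three, and a quadrilateral by four. We ask whether fewer numbers would do, and how many are needed for more rows.

For general $n$, Averkov, Basu and Paat [1] proved that the lattice-free polyhedra with at most $i$ facets have a finite ratio exactly when $i>2^{n-1}$. This does not bound the number of parameters. For instance, generalized cross-polyhedra have up to $2^n$ facets but polynomially many parameters. Basu and Sankaranarayanan [5] showed that they approximate the integer hull within a factor that depends on the denominator of $f$. They also remarked that the families of [1] appear to have no usable parametrization.

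### 1.2 Counting parameters

By a *unimodular map* we mean an affine map of $\mathbb R^n$ that permutes $\mathbb Z^n$. We call $\mathcal L$ a *$p$-parameter family* if it consists of all unimodular images of sets $B_\xi$, $\xi\in T$, called *templates*, where

1. $T$ is a semialgebraic set of dimension at most $p$,
2. $\{(\xi,x):\xi\in T,\ x\in B_\xi\}$ is semialgebraic, and
3. every $B_\xi$ is lattice-free.

Condition 3 says that every admissible parameter value gives a valid cut. The defining polynomials may have any degrees and any real coefficients, and the templates need not be maximal or polyhedral. A finite union of $p$-parameter families is a $p$-parameter family.

Let $p(n)$ be the least $p$ such that some $p$-parameter family in $\mathbb R^n$ has $\rho[\mathcal L,\mathrm R]<\infty$. If there is none, put $p(n)=+\infty$.

### 1.3 A summary of the main results

**Theorem 1.1.** *The values of $p(n)$ for $n\ge2$ are those of Table 1.*

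| Number of rows $n$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|
| $p(n)$ | $2$ | $6$ | $+\infty$ |

Table 1: Parameters needed for a finite approximation ratio.

Thus Type 2 triangles have the fewest parameters possible, and they have no analogue beyond three rows. In particular, for $n\ge4$, no family with finitely many parameters removes the dependence on $f$ from the guarantee in [5].

The last column follows from a stronger statement. An affine map $\phi:\mathbb R^n\to\mathbb R^n$ is *integral* if $\phi(\mathbb Z^n)\subseteq\mathbb Z^n$. Applying it to (1) replaces the rows by $n$ integer combinations of them.

**Theorem 1.2.** *Let $n\ge4$ and let $U\subseteq\mathbb R^n\setminus\mathbb Z^n$ be semialgebraic. Let $\mathcal L_U$ consist of all lattice-free sets $B$ such that $\phi(\operatorname{int}B)\subseteq U$ for some integral affine map $\phi:\mathbb R^n\to\mathbb R^n$. Then $\rho[\mathcal L_U,\mathrm R]=+\infty$.*

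For example, take finitely many linear disjunctions valid for $\mathbb Z^n$, each with finitely many terms. Then $U$ may be the set of points that violate at least one of them.

### 1.4 Organization of the remainder of the paper

Section 2 shows that a family with a finite ratio must reproduce certain flat cones to arbitrary precision. Section 3 constructs the cross-sections that we use for these cones. The main difficulty is that better precision might be reached through ever larger unimodular maps, and Section 4 rules this out. Section 5 proves the upper bounds,

**Theorem 1.3.** *$p(2)\le2$ and $p(3)\le6$.*

Section 6 proves Theorem 1.2 and the matching lower bounds,

**Theorem 1.4.** *$p(2)\ge2$ and $p(3)\ge6$.*

These results imply Theorem 1.1. Indeed, a $p$-parameter family is contained in $\mathcal L_U$ for the semialgebraic set $U=\bigcup_\xi\operatorname{int}B_\xi$.

We use the following standard facts [6, 8].

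- Sets defined by first-order formulas from semialgebraic sets are semialgebraic. Points can be chosen semialgebraically from a semialgebraic family of nonempty sets. Semialgebraic maps do not increase dimension.
- A semialgebraic set has a finite cylindrical cell decomposition. It also has a finite partition into connected $C^1$ manifolds on each of which a given coordinate projection has constant rank.
- A semialgebraic function of one variable has a convergent Puiseux expansion near $+\infty$ and near $0^+$. If its values are rational, it is constant there.
- A locally bounded semialgebraic function on $\mathbb R^m$ is bounded by a polynomial.

## 2 Cones that every approximating family must reproduce

Put $d=n-1$ and $N=2^d$. We write points of $\mathbb R^n$ as $(y,h)\in\mathbb R^d\times\mathbb R$ and call $h$ the *height*. Let $H_0=\{h=0\}$. For $\sigma\in\mathbb R^d$ define the *shear* $S_\sigma(y,h)=(y+h\sigma,h)$.

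A polytope

$$K=K(a)=\{y\in\mathbb R^d:\ a_i\cdot(y-z_i)\le0,\ i\in[N]\}$$

is *marked* if $z_1,\dots,z_N$ are exactly its integer points and each $z_i$ satisfies all inequalities except the $i$th strictly. It is then lattice-free, and the centroid $c$ of the $z_i$ is an interior point. We scale so that $a_i\cdot(z_i-c)=1$.

A *tilt* of $a$ is a tuple $a'$ with the same scaling, close enough to $a$ that $K(a')$ is marked with the same points. Tilts form a neighborhood of $a$ in an affine space of dimension $(d-1)N$.

**Remark 2.1.** *Any set of more than $2^{d-1}$ of the points $z_i$ affinely spans $\mathbb R^d$.*

Indeed, the midpoint of two of them is interior to $K$, so they are distinct modulo 2. The integer points of a hyperplane meet at most $2^{d-1}$ classes modulo 2.

For $0<\epsilon<\theta<1$ define

$$C(a,\epsilon)=\{(y,h):\ h>-2\theta,\ \ a_i\cdot(y-c)<1-h/\epsilon\ \text{ for all } i\},$$

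$$P_\epsilon=\{(y,h):\ h\ge-\theta,\ \ a_i\cdot(y-c)\le1-\epsilon-h/\epsilon\ \text{ for all } i\}.$$

The first set is an open truncated cone with apex $(c,\epsilon)$ that meets $H_0$ in $\operatorname{int}K$. The second is a compact subset of it.

The next lemma combines two ideas of [1]: placing $f$ near the apex of a flat pyramid, and passing from a closure to a single cut.

**Lemma 2.2.** *Suppose $\rho[\mathcal L,\mathrm R]<\infty$. There is $\theta\in(0,1)$ such that, for every marked $K(a)$, every $\epsilon<\theta$ and every $\sigma$, each compact subset of $S_\sigma C(a,\epsilon)$ lies in the interior of a member of $\mathcal L$.*

*Proof.* Let $\alpha>\max\{1,\rho[\mathcal L,\mathrm R]\}$, $k_0=2^N+1$ and $\theta=1/(6k_0\alpha)$. The pyramid

$$B=S_\sigma\{(y,h):h\ge-1,\ a_i\cdot(y-c)\le1-h/\epsilon\text{ for all }i\}$$

is lattice-free and has at most $k_0$ vertices. Let $v$ be its apex. Choose a rational $f\in\operatorname{int}B$ near $v$, and rational points $f+r^j\in\operatorname{int}B\setminus\{f\}$, one near each vertex.

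All coefficients of the cut of $B$ are below 1. Hence, for $\bar s=(3\theta,\dots,3\theta)$, the point $\alpha\bar s$ violates this cut. It follows that $\bar s$ violates the cut of some $B'\in\mathcal L$. Then $3\theta\,\psi_{f;B'}(r^j)<1$ for all $j$, so $\operatorname{int}B'$ contains the convex hull of the points $f+3\theta r^j$.

As the chosen points approach the vertices, this hull converges to $v+3\theta(B-v)$. The interior of that set contains $S_\sigma C(a,\epsilon)$. □

## 3 Stiff polytopes

We regard an affine map $X:\mathbb R^d\to\mathbb R^d$ as a vector field. The symbols $\operatorname{tr}X$ and $\operatorname{tr}X^2$ refer to its linear part. The field is *tangent* to a marked polytope if $a_i\cdot X(z_i)=0$ for all $i$.

The polytope is *stiff* if every nonzero tangent field with $\operatorname{tr}X=0$ has $\operatorname{tr}X^2<0$. Informally, a volume-preserving motion that keeps the marked points on their facets to first order must involve a rotation.

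**Proposition 3.1.** *Stiff polytopes exist for every $d\ge1$. For $d\ge3$ they can be chosen so that $\operatorname{conv}\{z_1,\dots,z_N\}$ has arbitrarily large volume and*

$$\operatorname{int}K+\mathbb Z^d=\mathbb R^d\setminus\mathbb Z^d. \tag{2}$$

*Proof.* For $d=1$ take $[0,1]$, which has no nonzero tangent field.

**Case 1: $d=2$.** Choose affine coordinates in which the lattice is $\{y\in\mathbb Z^2:y_1+y_2\text{ odd}\}$. For $|\beta|,|\beta'|<1$ let $a_1=(1,\beta)$, $a_2=(\beta',1)$ and

$$Q(\beta,\beta')=\{y:|a_1\cdot y|\le1,\ |a_2\cdot y|\le1\}.$$

A lattice point with $|y_1|>|y_2|$ has $|a_1\cdot y|\ge1+(1-|\beta|)|y_2|$, and similarly if $|y_2|>|y_1|$. So $Q$ is marked by $\pm z_1=\pm(1,0)$ and $\pm z_2=\pm(0,1)$. Its interior contains the fundamental parallelogram $\square=\operatorname{conv}\{\pm z_1,\pm z_2\}$ minus its vertices, so $Q$ satisfies (2).

A field $My+v$ is tangent exactly when $v=0$ and $a_i\cdot Mz_i=0$ for $i=1,2$. Take $\beta=\beta'=\frac12$. Every traceless solution is then a multiple of $\left(\begin{smallmatrix}1&2\\-2&-1\end{smallmatrix}\right)$, whose square has trace $-6$.

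**Case 2: $d=3$.** We place two parallelograms in adjacent lattice planes, a configuration familiar from Scarf's work [12]. Associate with $Q(\beta,\beta')$ the matrix

$$A(\beta,\beta')=z_1a_1^T-z_2a_2^T=\begin{pmatrix}1&\beta\\-\beta'&-1\end{pmatrix}.$$

Let $Q_0=Q(\frac13,-\frac13)$, which is the square used in [2, Section 6]. Its matrix $A_0$ is symmetric. The matrix

$$G=19I+18A_0=\begin{pmatrix}37&6\\6&1\end{pmatrix}$$

commutes with $A_0$ and permutes the lattice.

Fix $m\ge1$. Choose a symmetric traceless $A_1$ that is not proportional to $A_0$. Take it so close to $A_0$ that $G^{-m}A_1G^m$ is a nonzero multiple of some $A(\beta,\beta')$ with $|\beta|,|\beta'|<1$. Put $Q_1=G^mQ(\beta,\beta')$.

Write $\pm z_i^j$ and $\pm a_i^j$ for the marked points and normals of $Q_j$. Then $z_1^j(a_1^j)^T-z_2^j(a_2^j)^T$ is a nonzero multiple of $A_j$. Take $\Lambda>1$ so large that $Q_0\subseteq\frac\Lambda2Q_1$ and $Q_1\subseteq\frac\Lambda2Q_0$, and let

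$$K=\{(y,h):\ |a_i^0\cdot y|\le1+\Lambda h,\ \ |a_i^1\cdot y|\le1+\Lambda(1-h),\ \ i=1,2\}.$$

This polytope is marked by the points $(\pm z_i^j,j)$. Its interior contains $\operatorname{int}Q_0\times\{0\}$, $Q_0\times(0,\frac12]$ and $Q_1\times[\frac12,1)$, which gives (2). The convex hull of the marked points has middle section $\frac12(\square+G^m\square)$, so its volume tends to infinity with $m$.

Consider a traceless tangent field

$$X(y,h)=\big(My+(1-h)v_0+hv_1,\ \ w\cdot y+(1-h)b_0+hb_1\big).$$

Adding and subtracting the conditions at opposite points gives, for $i=1,2$ and $j=0,1$,

$$a_i^j\cdot Mz_i^j=(-1)^j\Lambda b_j,\qquad a_i^j\cdot v_j=(-1)^j\Lambda\,w\cdot z_i^j. \tag{3}$$

The equations on the left imply $\operatorname{tr}(MA_0)=\operatorname{tr}(MA_1)=0$. Since $A_0,A_1$ span the symmetric traceless matrices, $M=\lambda I+\mu J$, where $J$ is the rotation by $\pi/2$.

Now $\operatorname{tr}X=0$ reads $b_0-b_1=2\lambda$. So (3) gives $2\Lambda\lambda=2\lambda+c_0\mu$, where $c_0=a_1^0\cdot Jz_1^0+a_1^1\cdot Jz_1^1$ does not depend on $\Lambda$ or $X$. For large $\Lambda$ this forces $6\lambda^2\le\mu^2$, and therefore

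$$\operatorname{tr}X^2=6\lambda^2-2\mu^2+2w\cdot(v_1-v_0)\le-\mu^2-2w\cdot v_0+2w\cdot v_1.$$

Write $v_j=t_1z_1^j+t_2z_2^j$, and let $\beta,\beta'$ now denote the parameters used for $Q_j$. The equations on the right of (3) give

$$(-1)^j\Lambda\,w\cdot v_j=t_1^2+(\beta+\beta')t_1t_2+t_2^2,$$

which is positive unless $v_j=0$. Hence $\operatorname{tr}X^2<0$ unless $\mu=0$ and $v_0=v_1=0$. In that case $\lambda=0$, and (3) gives $X=0$.

**Case 3: $d\ge4$.** We use induction. Let $K\subseteq\mathbb R^e$ be stiff and satisfy (2), where $e=d-1\ge3$. For positive numbers $\mu_i,\mu_i'$ let

$$K'=\{(y,h):\ a_i\cdot(y-z_i)\le\mu_ih,\ \ a_i\cdot(y-z_i)\le\mu_i'(1-h),\ \ i\in[2^e]\}.$$

This polytope is marked by the points $(z_i,0)$ and $(z_i,1)$, so the volume of the hull of the marked points is unchanged. Its interior contains $\operatorname{int}K\times\{0\}$ and $K\times(0,1)$, so it satisfies (2).

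A field $(M(y)+hv,\ \ell(y)+bh)$, with $M$ and $\ell$ affine, is tangent exactly when, for all $i$,

$$a_i\cdot M(z_i)=\mu_i\ell(z_i),\qquad(\mu_i+\mu_i')\,\ell(z_i)+a_i\cdot v+\mu_i'b=0.$$

The second system has the $2e+2$ unknowns $(\ell,v,b)$. Choose $e$ indices whose $a_i$ form a basis. By Remark 2.1, there are $e+1$ other indices whose $z_i$ form an affine basis. Since $2^e\ge2e+2$, we can choose one further index.

Set $(\mu_i+\mu_i',\mu_i')$ equal to $(0,0)$, $(1,0)$ and $(0,1)$ on these three groups. The corresponding minor is then nonzero. It is thus a nonzero polynomial, and we can choose positive $\mu_i,\mu'_i$ at which it does not vanish. For this choice every tangent field is $(M(y),0)$ with $M$ tangent to $K$. So $K'$ is stiff. □

## 4 A finiteness property of flat cones

Throughout this section, $K$ is stiff and $\theta\in(0,1)$ is fixed.

**Proposition 4.1.** *Let $U\subseteq\mathbb R^n\setminus\mathbb Z^n$ be semialgebraic. For every sufficiently small $\epsilon$ there is a finite set $\mathcal G$ of unimodular maps with the following property. If $\gamma$ is unimodular and $\gamma S_\sigma(P_\epsilon)\subseteq U$ for some $\sigma\in\mathbb R^d$, then $\gamma=\gamma'S_m$ with $\gamma'\in\mathcal G$ and $m\in\mathbb Z^d$.*

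We shall see that infinitely many positions would produce a flow that moves the cone without meeting the lattice, and that stiffness forbids such a flow.

We need two lemmas. The first is a matrix version of the limit subgroups of Peterzil and Steinhorn [11].

**Lemma 4.2.** *Let $F(\tau)$ be an invertible matrix and let $\nu(\tau)>0$, both semialgebraic in $\tau$. Suppose that $F^{-1}F'/\nu\to X$ and $\tau\nu\to b\in(0,\infty]$ as $\tau\to\infty$. Put $\tau_t=\tau e^{t/b}$ if $b<\infty$, and $\tau_t=\tau+t/\nu(\tau)$ otherwise. Then $F(\tau)^{-1}F(\tau_t)\to e^{tX}$ for all real $t$. Moreover,*

1. *if $b=\infty$, then $X$ is nilpotent;*
2. *if $b<\infty$, then $bX$ is diagonalizable with rational eigenvalues, and one of them is positive when $F$ is unbounded.*

*Proof.* The matrix $E(t)=F(\tau)^{-1}F(\tau_t)$ has $E(0)=I$, and $E^{-1}\,dE/dt\to X$ locally uniformly in $t$. This gives the convergence. Choose $q_0$ with $F^{-1}=O(\tau^{q_0})$ and $F^{(j)}=O(\tau^{q_0-j})$ for all $j$.

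(1) Here $\tau\nu$ grows like a positive power of $\tau$. The Taylor remainder of order $j$ of $E(t)$ is $O(\tau^{2q_0}(\tau\nu)^{-j})$, which tends to zero if $j$ is large. So $e^{tX}$ is a pointwise limit of polynomials of bounded degree. Hence it is a polynomial, and $X$ is nilpotent.

(2) We have $F(\tau)^{-1}F(\lambda\tau)\to\lambda^{bX}$ for $\lambda>0$. In the Puiseux expansion $F(\lambda\tau)=\sum_qF_q\lambda^q\tau^q$, only the finitely many terms with $q\ge-q_0$ affect this limit. So the entries of $\lambda^{bX}$ are linear combinations of finitely many rational powers of $\lambda$, which proves the first assertion.

If $F$ is unbounded, then $\|F(\lambda\tau)\|/\|F(\tau)\|\to\lambda^q$ for some $q>0$. Thus $\|\lambda^{bX}\|\ge\lambda^q$ for all $\lambda$, and some eigenvalue is positive. □

A *motion* is a tuple $(M,u,\ell,r,\kappa)$, where $M$ is an affine field on $\mathbb R^d$, $u\in\mathbb R^d$, $\ell$ is an affine function on $\mathbb R^d$, $r\in\mathbb R$ and $\kappa\in[0,1]$. We write $M_0$ and $\ell_0$ for the linear parts. The field of the motion is

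$$X(y,h)=\big(M(y)+hu,\ \ \ell(y)+(r-\operatorname{tr}M)h\big).$$

Affine maps and fields on $\mathbb R^n$ are treated as matrices of order $n+1$, so $e^{tX}$ is the flow of $X$. The motion *captures* $z\in\mathbb Z^d$ if, for some real $t$, the point $(y,h)=e^{tX}(z,0)$ satisfies $a_i\cdot(y-c)<1-\kappa h$ for all $i$.

**Lemma 4.3.**

1. *If $\kappa\ell=0$, $\operatorname{tr}M=0$, $\operatorname{tr}M^2\ge0$ and no $z_i$ is captured, then $M=0$.*
2. *There is a finite set $Z\subseteq\mathbb Z^d$, containing all $z_i$, such that a point of $Z$ is captured by every motion for which $r=0$, $M_0$ is nilpotent, $\ell_0(u)=0$, $\kappa\ell_0=0$, and*
$$\|u\|,\|\ell\|\le1,\qquad\max\{\|M\|,\ (\|u\|\|\ell\|)^{1/2},\ \kappa\|\ell\|\}=1.$$

*Proof.* (1) Along the orbit of $(z_i,0)$ we have $\kappa h=0$ and $y=z_i+tM(z_i)+O(t^2)$. This point stays outside $\operatorname{int}K$ for both signs of $t$, so $M$ is tangent. Stiffness gives $M=0$.

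(2) These motions form a compact set, and capturing a given point is an open condition. So it suffices to show that each of them captures some integer point.

**Case 1: $\kappa\ell\ne0$.** Then $\ell$ is a nonzero constant $\lambda$, and

$$e^{tX}(z,0)=(e^{tM_0}z+v(t),\ \lambda t)$$

with $v(t)$ independent of $z$. We use Margulis's nondivergence theorem [10]: if $M_0$ is nilpotent, there are $t_j\to+\infty$ for which the lattices $e^{t_jM_0}\mathbb Z^d$ stay in a compact set of lattices. In particular, their covering radii are bounded.

Applying the theorem to $M_0$ or $-M_0$, we get such a sequence with $-\kappa\lambda t_j\to+\infty$. The set $c+(1-\kappa\lambda t_j)\operatorname{int}(K-c)$ eventually meets every translate of $e^{t_jM_0}\mathbb Z^d$. So a point is captured.

**Case 2: $\kappa\ell=0$.** By (1) we may assume $M=0$. Then $u\ne0$, $\ell\ne0$ and $\kappa=0$. The orbit of $(z,0)$ has $y=z+\frac{t^2}2\ell(z)u$.

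The nonzero field $y\mapsto\ell(y)u$ has nilpotent linear part, so by stiffness it is not tangent. Choose $i$ with $\ell(z_i)\,a_i\cdot u\ne0$, and then a real $\lambda$ with $z_i+\lambda u\in\operatorname{int}K$.

By Dirichlet's approximation theorem, there are $m_j\in\mathbb Z^d$ and $t_j\to+\infty$ with $m_j+t_j\ell(z_i)u\to0$. As $\ell_0(u)=0$, we have $\ell(z_i+m_j)\to\ell(z_i)$. For large $j$, the point

$$z_i+m_j+(t_j\ell(z_i)+\lambda)u$$

lies in $\operatorname{int}K$, and the coefficient of $u$ has the sign of $\ell(z_i+m_j)$. Hence $z_i+m_j$ is captured. □

*Proof of Proposition 4.1.* We replace integrality by some of its semialgebraic consequences. Let $Y_\epsilon$ be the set of real affine maps $g$ with $|\det g|=1$ such that $g^{-1}(U)$

- (i) contains $P_\epsilon$,
- (ii) is disjoint from $Z\times\{0\}$, and
- (iii) contains no cube $(y+[0,1]^d)\times\{h\}$ with $h=\pm1$.

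The maps $\gamma S_\sigma$ of the proposition belong to $Y_\epsilon$, and they agree with $\gamma$ on $H_0$. Two unimodular maps that agree on $H_0$ differ by some $S_m$ and possibly by the reflection $h\mapsto-h$. So it suffices to prove that $\{g|_{H_0}:g\in Y_\epsilon\}$ is bounded for all small $\epsilon$.

Suppose not. By semialgebraicity, this set is then unbounded for all small $\epsilon$. Choose semialgebraically $g=g(\epsilon,\tau)\in Y_\epsilon$ with $\|g|_{H_0}\|\ge\tau$.

For fixed $\epsilon$ and large $\tau$, differentiate in $\tau$ and write the traceless field $g^{-1}g'$ as

$$(y,h)\mapsto(\bar M(y)+h\bar u,\ \bar\ell(y)-h\operatorname{tr}\bar M).$$

The shear term $\bar u$ may dominate the others, so we rescale the height. Put

$$\omega=\max\{\|\bar M\|,\ (\|\bar u\|\|\bar\ell\|)^{1/2},\ \|\bar\ell\|/\epsilon\},\qquad\eta=\min\{\epsilon,\ \omega/\|\bar u\|\},\qquad\nu=\max\{\omega,\ |\eta'/\eta|\}.$$

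Here $\omega>0$ for large $\tau$, because $g|_{H_0}$ is not eventually constant, and $\eta=\epsilon$ if $\bar u=0$. Let $D_\eta(y,h)=(y,\eta h)$ and $F=gD_\eta$. Then $F^{-1}F'/\nu$ is the field of the motion

$$\Big(\frac{\bar M}\nu,\ \frac{\eta\bar u}\nu,\ \frac{\bar\ell}{\eta\nu},\ \frac{\eta'}{\eta\nu},\ \frac\eta\epsilon\Big).$$

By construction, this motion satisfies

$$\|u\|,\|\ell\|\le1,\qquad\max\{\|M\|,\ (\|u\|\|\ell\|)^{1/2},\ \kappa\|\ell\|,\ |r|\}=1. \tag{4}$$

Being bounded and semialgebraic, it converges when first $\tau\to\infty$ and then $\epsilon\to0$. Let $X_\epsilon$ be its field after the first limit. Let $(M,u,\ell,r,\kappa)$ be the final motion and $X$ its field. The final motion also satisfies (4).

**Claim 1.** *If $\kappa>0$ then $r=0$. Moreover, one of the following holds:*

- *(a) $X$ is nilpotent and $r=0$;*
- *(b) $X$ is diagonalizable over $\mathbb R$, it has a positive eigenvalue, and $r\le0$.*

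*Proof of claim.* Since $F$ agrees with $g$ on $H_0$, it is unbounded. So $\nu$ is not integrable at infinity, and $\tau\nu\to b_\epsilon\in(0,\infty]$.

The limit $q$ of $\tau\eta'/\eta$ as $\tau\to\infty$ is rational, hence independent of small $\epsilon$. We have $q\le0$ because $\eta\le\epsilon$, and $r=\lim q/b_\epsilon$. If $\kappa>0$, then $\eta$ has a positive limit for each small $\epsilon$, so $q=0$ and $r=0$.

If $b_\epsilon=\infty$ for all small $\epsilon$, Lemma 4.2(1) gives (a). Otherwise $b_\epsilon$ is finite for all small $\epsilon$, and Lemma 4.2(2) applies. The characteristic polynomial of $b_\epsilon X_\epsilon$ has rational coefficients, so it is independent of small $\epsilon$. If $b_\epsilon\to\infty$, we get (a) again.

If $b_\epsilon\to b<\infty$, then $bX$ has this same characteristic polynomial and is annihilated by its squarefree part. The roots are real and one is positive. Hence $b>0$ and (b) holds. ◇

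Fix $t$, and take $\tau_t$ from Lemma 4.2. Put

$$E=F(\tau)^{-1}F(\tau_t),\qquad\Phi=g(\tau)^{-1}g(\tau_t)=D_{\eta(\tau)}\,E\,D_{\eta(\tau_t)}^{-1}.$$

In the iterated limit, $E\to e^{tX}$ and $\eta(\tau_t)/\eta(\tau)\to e^{rt}$. Both $\eta(\tau)/\epsilon$ and $\eta(\tau_t)/\epsilon$ tend to $\kappa$. By (i), $\Phi(P_\epsilon)\subseteq g(\tau)^{-1}(U)$. So $\Phi(P_\epsilon)$ has properties (ii) and (iii).

**Claim 2.** *The motion captures no point of $Z$.*

*Proof of claim.* We have $\Phi^{-1}(z,0)=(y,\eta(\tau_t)h)$, where $(y,h)=E^{-1}(z,0)\to e^{-tX}(z,0)$. If $z\in Z$ were captured at time $-t$, then eventually $\Phi^{-1}(z,0)\in P_\epsilon$. This contradicts (ii). ◇

**Claim 3.** *We have $\kappa\ell_0=0$, $\operatorname{tr}M=0$ and $\ell_0(u)=0$. The eigenvalues of the linear part $X_0$ of $X$ are those of $M_0$ together with $r$.*

*Proof of claim.* Write the height of $e^{tX}(y,h)$ as $L_0(t)+L(t)\cdot y+\Delta(t)h$. Let

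$$\Pi=\{(\bar y,h):\ h>-\theta,\ \ a_i\cdot\bar y<-h\text{ for all }i\}.$$

For $(\bar y,h)\in\Pi$, the point $p=(c+\bar y/\epsilon,h)$ lies in $P_\epsilon$. The height of $\Phi(p)$ converges to

$$\varphi_t(\bar y,h)=\kappa L(t)\cdot\bar y+e^{-rt}\Delta(t)h.$$

Suppose $|\varphi_t|>1$ somewhere on $\Pi$. The origin is in the closure of $\Pi$, so some closed segment in $\Pi$ has $|\varphi_t|<1$ at one end and $|\varphi_t|>1$ at the other. Eventually this segment contains a point for which $\Phi(p)$ has height $\pm1$.

For $e\in[0,1]^d$, the linear part of $\Phi^{-1}$ maps $(e,0)$ to a vector $(O(1),O(\epsilon))$. In the coordinates $(\bar y,h)$ this vector is $O(\epsilon)$. Since $\Pi$ is open, $\Phi(P_\epsilon)$ eventually contains the cube $\Phi(p)+([0,1]^d\times\{0\})$. This contradicts (iii).

Thus $|\varphi_t|\le1$ on $\Pi$ for all $t$, so $\kappa L(t)$ and $e^{-rt}\Delta(t)$ are bounded on $\mathbb R$. By Claim 1 they are linear combinations of functions $t^je^{\lambda t}$ with real $\lambda$. Such a combination is bounded only if it is constant. Hence

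$$\kappa L(t)=0,\qquad\Delta(t)=e^{rt}.$$

First derivatives at $0$ give $\kappa\ell_0=0$ and $\operatorname{tr}M=0$. Then $\Delta''(0)=\ell_0(u)+r^2$ gives $\ell_0(u)=0$.

Finally, the last diagonal entry of $X_0^j$ is $r^j$ for all $j$. So the last diagonal entry of $(\lambda I-X_0)^{-1}$ is $1/(\lambda-r)$. By Cramer's rule,

$$\det(\lambda I-X_0)=(\lambda-r)\det(\lambda I-M_0).\qquad ◇$$

In case (a), Claim 3 and (4) show that Lemma 4.3(2) applies. This contradicts Claim 2.

In case (b), suppose first that $\kappa\ell\ne0$. Then $r=0$ and $\ell$ is a nonzero constant $\lambda$. So the height of $e^{tX}(0,0)$ is $\lambda t$, which is impossible for a diagonalizable $X$.

Hence $\kappa\ell=0$. By Claim 3, $M_0$ is traceless with real eigenvalues, so Lemma 4.3(1) gives $M=0$. Every eigenvalue of $X$ is then $0$ or $r\le0$, contrary to (b). □

## 5 Upper bounds for $p(2)$ and $p(3)$

For $n=2$, take a point $v$ with $v_1>1$ and $0\le v_2\le1$. The line $x_1=0$ and the lines joining $v$ to $(1,0)$ and $(1,1)$ bound a lattice-free triangle. These templates generate all Type 2 triangles, so $p(2)\le2$ by [2].

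Now let $n=3$. A *roof* over a maximal lattice-free set $\{y\in\mathbb R^2:a_i\cdot y\le b_i\}$ is a set

$$W=\{(y,h):\ |h|\le1,\ \ a_i\cdot y+\mu_ih\le b_i\text{ for all }i\},$$

where the $\mu_i$ are real. Roofs are lattice-free. By the flatness theorem, there is a constant $w$ such that every lattice-free set in $\mathbb R^3$ has lattice width at most $w$. The next remark follows the approach of [1].

**Remark 5.1.** *If $B\subseteq\mathbb R^3$ is lattice-free and $f\in\operatorname{int}B$, then $B'=f+(B-f)/(2w)$ lies in a unimodular image of a roof or of the split $\{0\le h\le1\}$.*

*Proof.* After a unimodular map, $B$ has width at most $w$ in the direction $h$, and $f$ has height in $[-\frac12,\frac12]$. Then $B'\subseteq\{|h|\le1\}$. If $\operatorname{int}B'$ misses $H_0$, a split contains $B'$.

Otherwise $H_0\cap\operatorname{int}B'$ lies in the interior of a maximal lattice-free set $\{a_i\cdot y\le b_i\}$ of $H_0$. Separating $\operatorname{int}B'$ from the half-planes $\{h=0,\ a_i\cdot y\ge b_i\}$ gives the numbers $\mu_i$. □

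*Proof of Theorem 1.3.* We construct a six-parameter family $\mathcal L$ that contains the splits and has the following property: for every roof $W$ and every $f\in\operatorname{int}W$, some member contains $\frac12(f+W)$. By Remark 5.1, for all $B$ and $f\in\operatorname{int}B$ some member then has gauge at most $4w\,\psi_{f;B}$. Hence $\rho[\mathcal L,\mathrm R]\le4w$.

By the planar classification [9, 7, 2], splits and maximal lattice-free triangles need at most three parameters. The roofs over them therefore need at most six, and we include them all. Roofs over quadrilaterals have eight parameters, so we must save two.

We may assume that the edges of the quadrilateral pass through the vertices $z_1,\dots,z_4$ of $[0,1]^2$, in cyclic order. The roof is then given by $|h|\le1$ and

$$e_i(y,h):=a_i\cdot(y-z_i)+\mu_ih\le0,\qquad i\in[4].$$

Here $a_i=(\pm1,\pm\alpha_i)$, with the signs of $z_i-(\frac12,\frac12)$, and any values $\alpha_i>0$ are admissible. Each such roof equals $S_\sigma W(q)$, where $W(q)$ has $\mu_1=\mu_2=0$ and

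$$q=(\alpha_1,\alpha_2,\alpha_3,\mu_3,\alpha_4,\mu_4).$$

Call $q$ *regular* if the affine functions $e_1,\dots,e_4$ are linearly independent. The other values of $q$ form a set of dimension at most five. For regular $q$, write $1=\sum_i\lambda_ie_i$ and put $\delta(q)=1/\sum_i|\lambda_i|$. Then $e_i(f)\le-\delta(q)$ for some $i$. Using the reflections $y_j\mapsto1-y_j$, we may assume $i=4$. In that case

$$\tfrac12(f+W)\subseteq S_\sigma W^-(q),\qquad\text{where }W^-(q)=W(q)\cap\{e_4\le-\delta(q)/2\}.$$

Take a cylindrical cell decomposition of the set of all $q$ that is compatible with regularity.

**Case 1: $q$ lies in a cell of dimension at most five.** Include the templates $S_{(t,\sqrt2t)}W(q)$, for $t\in\mathbb R$ and $q$ in the cell. The set $\frac12(f+W)$ is a compact subset of $\operatorname{int}S_\sigma W(q)$, and the line $\mathbb R(1,\sqrt2)$ is dense modulo $\mathbb Z^2$. So an integer shear of one of these templates contains $\frac12(f+W)$.

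**Case 2: $q$ lies in a cell of dimension six.** There is a semialgebraic homeomorphism $\chi$ from $\mathbb R^4\times\mathbb R^2$ onto the cell such that the first four coordinates of $\chi(v,b)$ depend only on $v$. Thus changing $b$ changes only $e_4$. Let $\varrho(v,b)$ be the largest number in $(0,1]$ such that

$$W^-(\chi(v,b))\subseteq W(\chi(v,b'))\quad\text{whenever }\|b'-b\|<\varrho(v,b).$$

The function $\varrho$ is semialgebraic. It is locally bounded away from zero, since $\delta$ is positive and continuous and the roofs are locally uniformly bounded. So there are positive integers $A,j$ with

$$2/\varrho(v,b)<G(v,b):=A(1+\|v\|^2+\|b\|^2)^j.$$

The radial map $\Psi_v(b)=G(v,b)\,b$ is a bijection of $\mathbb R^2$. Since $G$ increases with $\|b\|$,

$$(\Psi_v(b)-\Psi_v(b'))\cdot(b-b')\ge\tfrac12G(v,b)\|b-b'\|^2.$$

Include the templates $S_{\Psi_v(b)}W(\chi(v,b))$. Given $q=\chi(v,b)$ and $\sigma$, choose $m\in\mathbb Z^2$ with $\|\sigma+m-\Psi_v(b)\|\le1$, and let $\Psi_v(b')=\sigma+m$. Then $\|b'-b\|\le2/G(v,b)<\varrho(v,b)$. Therefore

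$$S_\sigma W^-(q)\subseteq S_{-m}S_{\Psi_v(b')}W(\chi(v,b'))\in\mathcal L.\qquad\square$$

## 6 Lower bounds

In this section, an *exhaustion* of an open set $C\supseteq P_\epsilon$ is an increasing sequence of compact sets $D_k$, with $P_\epsilon\subseteq D_k\subseteq C$, whose interiors cover $C$.

*Proof of Theorem 1.4.* Let $d\in\{1,2\}$ and $p_0=(d-1)N+1$, so that $p_0=1$ or $p_0=5$. Suppose that a $p_0$-parameter family with templates $B_\xi$ has a finite ratio. Put $U=\bigcup_\xi\operatorname{int}B_\xi$. Take $\theta$ from Lemma 2.2, $K(a)$ from Proposition 3.1, and $\epsilon,\mathcal G$ from Proposition 4.1.

The normals $a_1,\dots,a_{d+1}$ are affinely independent. Let $O\subseteq\mathbb R^{p_0}$ be an open neighborhood of $(a,1/\epsilon)$ in the space of pairs $(a',\lambda)$, where $a'$ is a tilt. Choose $O$ so small that, throughout it, $1/\lambda<\theta$, $P_\epsilon\subseteq C(a',1/\lambda)$, and $a_1',\dots,a_{d+1}'$ are affinely independent.

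For each $\gamma\in\mathcal G$ and each $\xi$ with $(c,0)\in\operatorname{int}\gamma^{-1}(B_\xi)$, choose semialgebraically inequalities

$$\hat a_i\cdot(y-z_i)+\hat\mu_ih\le0,\qquad\hat a_i\cdot(z_i-c)=1,\qquad i\in[N],$$

that are valid for $\gamma^{-1}(B_\xi)$. They exist because $(z_i,0)$ is not interior to this set. When $\hat a_1,\dots,\hat a_{d+1}$ are affinely independent, define $\hat\lambda$ and $\hat\sigma$ by

$$\hat\mu_i=\hat\lambda-\hat a_i\cdot\hat\sigma,\qquad i\in[d+1].$$

The triples $(\hat a,\hat\lambda,\hat\sigma)$ so obtained form a semialgebraic set $\Sigma\subseteq\mathbb R^{p_0}\times\mathbb R^d$ of dimension at most $p_0$.

Let $(a',\lambda)\in O$ and $\sigma\in\mathbb R^d$, and let $(D_k)$ be an exhaustion of $C(a',1/\lambda)$. By Lemma 2.2 and Proposition 4.1, there are $\gamma_k\in\mathcal G$, $m_k\in\mathbb Z^d$ and $\xi_k$ with $S_{\sigma+m_k}(D_k)\subseteq\operatorname{int}\gamma_k^{-1}(B_{\xi_k})$. The inequalities chosen for $(\gamma_k,\xi_k)$ yield

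$$\hat a_i\cdot(y-z_i)+\big(\hat\mu_i+\hat a_i\cdot(\sigma+m_k)\big)h\le0\quad\text{on }D_k.$$

These coefficients are bounded, since $D_k$ eventually contains a fixed ball around $(c,0)$. They converge to $(a_i',\lambda)$, since the cone has only one supporting hyperplane at $(z_i,0)$. Thus

$$(\hat a,\hat\lambda)\to(a',\lambda),\qquad\hat\sigma-m_k\to\sigma.$$

By cell decomposition, $O$ has a nonempty open subset over which $\Sigma$ is a finite, possibly empty, union of graphs of continuous maps. For $(a',\lambda)$ in this subset, only finitely many $\sigma$ modulo $\mathbb Z^d$ can arise as above. This is a contradiction, since $\sigma$ was arbitrary. □

*Proof of Theorem 1.2.* Suppose that $\rho[\mathcal L_U,\mathrm R]<\infty$, and take $\theta$ from Lemma 2.2. Below, $K$ is any stiff polytope in $\mathbb R^d$ that satisfies (2). We first reduce integral maps to unimodular ones.

**Claim 1.** *There is a semialgebraic $U'\subseteq\mathbb R^n\setminus\mathbb Z^n$, independent of $K$, with the following property for all $\epsilon$ that are small enough in terms of $K$. If a set contains some $S_\sigma(P_\epsilon)$ and an integral map sends it into $U$, then a unimodular map sends it into $U'$.*

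*Proof of claim.* Let $\phi$ be the integral map. Then $G=\phi^{-1}(\mathbb Z^n)$ is a group that contains $\mathbb Z^n$ and misses $S_\sigma(P_\epsilon)$.

The section of $S_\sigma(P_\epsilon)$ by $H_0$ is $c+(1-\epsilon)(K-c)$. By (2), for small $\epsilon$ every point of $G\cap H_0$ is within distance $\frac14$ of $\mathbb Z^d$. As $G$ is a group, this forces $G\cap H_0=\mathbb Z^d$.

For small $\epsilon$, the sections at heights in $[-\theta,-\theta/2]$ contain unit cubes. So $G$ has no point at these heights, and its heights form a group $\frac1j\mathbb Z$ with $j\le2/\theta$. Hence $|\det\phi|=[G:\mathbb Z^n]=j$.

By the Hermite normal form, $\phi=\phi'\gamma$, where $\gamma$ is unimodular and $\phi'$ comes from a finite list of integral maps that depends only on $n$ and $\theta$. Let $U'$ be the union of the sets $\phi'^{-1}(U)$. ◇

Put $\Omega=\mathbb R^n\setminus U'$, a semialgebraic set containing $\mathbb Z^n$. We define a finite subset of $\Omega$ that does not depend on $K$. Represent hyperplanes by a unit normal and a right-hand side, and let

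$$V=\{(H,p_1,\dots,p_N):\ H\text{ is a hyperplane and }p_i\in\Omega\cap H\text{ for all }i\}.$$

Partition $V$ into finitely many connected $C^1$ manifolds on which the projection to $H$ has constant rank. The pieces of rank zero give a finite set $\mathcal H$ of hyperplanes. For each $H\in\mathcal H$, partition $\Omega\cap H$ into finitely many connected $C^1$ manifolds. Let $\Omega_0$ be the finite set of points that occur as zero-dimensional pieces.

Now fix $K=K(a)$ and a small $\epsilon$, and take $\mathcal G$ from Proposition 4.1 applied to $U'$. Call a tilt $a'$ *generic* if $P_\epsilon\subseteq C(a',\epsilon)$ and any $d$ of the $a_i'$ are linearly independent. Generic tilts are dense in a neighborhood of $a$.

**Claim 2.** *For every generic tilt $a'$ there is $\gamma\in\mathcal G$ with $\gamma(H_0)\in\mathcal H$ and $\gamma(\operatorname{int}K(a')\times\{0\})\subseteq U'$.*

*Proof of claim.* Let $(D_k)$ be an exhaustion of $C=C(a',\epsilon)$. Apply Lemma 2.2, Claim 1 and Proposition 4.1. As $\mathcal G$ is finite, for every $\sigma$ there are $\gamma\in\mathcal G$ and $\sigma_k\in\sigma+\mathbb Z^d$ with $\gamma S_{\sigma_k}(D_k)\subseteq U'$ for all $k$.

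Choose $\sigma,\sigma'$ that are distinct modulo $\mathbb Z^d$ and have the same $\gamma$. Shears fix $H_0$, so the inclusion in the claim holds. To show that $\gamma(H_0)\in\mathcal H$, we use coordinates in which $\gamma$ is the identity.

Take any $C^1$ curve in $V$ that passes through $(H_0,(z_1,0),\dots,(z_N,0))$ at $t=0$. Its hyperplane is $h=t\ell(y)+o(t)$ for an affine function $\ell$, and its points are

$$p_i(t)=(z_i+tv_i,\ t\ell(z_i))+o(t)\ \notin U'.$$

We find $u\ne0$ such that

$$\ell(z_i)\,a_i'\cdot u=0\quad\text{for all }i. \tag{5}$$

**Case 1: one of the sequences $(\sigma_k)$, $(\sigma_k')$ is unbounded.** Say $\|\sigma_k\|\to\infty$ and $\sigma_k/\|\sigma_k\|\to u$ along a subsequence. For each real $t$, the points $S_{-\sigma_k}p_i(t/\|\sigma_k\|)$ lie outside $D_k$. They converge to $(z_i-t\ell(z_i)u,\,0)$, which therefore lies outside $C$. Using both signs of $t$ gives (5).

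**Case 2: both sequences are bounded.** They have constant subsequences with values $\bar\sigma\ne\bar\sigma'$. Then $S_{\bar\sigma}(C)\subseteq U'$, so $S_{-\bar\sigma}p_i(t)\notin C$ for both signs of $t$. This gives

$$a_i'\cdot(v_i-\ell(z_i)\bar\sigma)+\ell(z_i)/\epsilon=0.$$

The same equation holds for $\bar\sigma'$. Subtracting yields (5) with $u=\bar\sigma-\bar\sigma'$.

At most $d-1$ of the $a_i'$ are orthogonal to $u$. So $\ell$ vanishes at $2^d-d+1>2^{d-1}$ or more of the points $z_i$, and $\ell=0$ by Remark 2.1. Hence the projection to $H$ has rank zero on the piece of $V$ that contains our point. ◇

Since $\mathcal G$ is finite, a single $\gamma$ satisfies Claim 2 for a set of tilts whose closure has nonempty interior. For each $i$, the vectors $a_i'$ of these tilts span $\mathbb R^d$.

The point $\gamma(z_i,0)$ lies on one of the pieces of $\Omega\cap\gamma(H_0)$. Take a tangent vector to that piece at this point, and pull it back by $\gamma$ to a vector $(v,0)$. The piece avoids every $\gamma(\operatorname{int}K(a')\times\{0\})$, so $a_i'\cdot v=0$ for all these tilts. Thus $v=0$. The piece is therefore zero-dimensional, and $\gamma(z_i,0)\in\Omega_0$.

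We have shown that, for every $K$, some unimodular map sends all the points $(z_i,0)$ into the fixed finite set $\Omega_0$. So the volume of $\operatorname{conv}\{z_1,\dots,z_N\}$ takes only finitely many values. Since $d\ge3$, this contradicts Proposition 3.1. □

## 7 Concluding remarks

Table 1 supports the recommendation of [2] and marks its limit. For two rows, no family in the sense of Section 1.2 has a finite ratio and fewer parameters than the Type 2 triangles. For three rows, the roofs form a simple eight-parameter family. The reduction to six relies on density and is mainly of theoretical interest.

From four rows on, a finite ratio forces a family to reproduce cross-sections with infinitely many inequivalent configurations of integer points. One semialgebraic description can supply only finitely many of them.

The lower bounds concern factors that are independent of $f$, and templates that are lattice-free for every admissible parameter value. Both conditions matter. The family of [5] has finitely many parameters and a factor that depends on $f$. The family of [1] has a uniform factor, but one must test whether a given polyhedron is lattice-free. For $n\ge4$, Theorem 1.2 shows that no semialgebraic sufficient condition, even one applied after a unimodular transformation, can replace that test and keep a finite ratio.
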